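# TRADING HEADS FOR WIDTH IN EXACT TREE SEARCH OVER CONTINUOUS THOUGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One softmax attention layer can run depth-first search over continuous thoughts with no error at all, but the known construction spends a coordinate on every token of the search trace. We ask how much width exactness really requires. For trees of depth $H$ and thoughts in $\mathbb R^d$, the length of the trace turns out not to matter, while the number $J$ of heads does. On the construction side, $J$ heads and width $O(J^2dH^{1/(2J-1)})$ suffice. So do two heads and width $O(d+H)$, or $O(\log H)$ heads and width $O(d\log H)$. On the lower-bound side, one head needs width $Hd$, and two heads need width $\Omega(H^{1/3})$ when the parameters that produce the scores are algebraic. Our main lower bound allows arbitrary real parameters, arbitrary positional embeddings and feedforward networks of any size: every exact executor of width $p$ satisfies $p^5J^2=\Omega(\log H)$. For fixed $d$, the least possible $p+J$ is therefore $(\log H)^{\Theta(1)}$, although it is constant when search states range over a finite set. The proof rests on a singly exponential bound for descending chains of zero sets of real exponential sums.

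## 1 INTRODUCTION

A model that reasons with continuous thoughts writes real vectors into its context and reads them back later (Hao et al., 2025). Backtracking makes this demanding, because a candidate set aside long ago must be recovered intact. Softmax attention gives positive weight to every token, so each read mixes in all the other thoughts. Rounding removes this mixture from a discrete symbol, but not from a real vector.

Anonymous (2027) showed that exact search is nevertheless possible. In that construction, an addressed head weights all unwanted tokens equally, and a uniform head subtracts them. Exactness matters there because the candidate generator need not be continuous, so any error in a thought can change the subtree below it. The subtraction relies on one-hot positions. For branching factor $C$ and traces of $T$ tokens, the executor has $C+2$ heads and width $\Theta(d+T)$, which is exponential in the depth for a complete search. This suggests the following question:

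*How much of this width is the price of exactness? Could one attention layer of fixed width, with a fixed number of heads, search trees of every depth exactly?*

We first remove the dependence on $T$ and show how additional heads reduce the dependence on $H$. We then prove matching lower bounds for one and two heads. Finally, we show that no fixed size suffices.

**Contributions.**

- **(C1) Narrow exact executors** (Theorem 1). Two heads and width $O(d+H)$ handle searches of any length. More heads reduce the width to $O(d\log H)$.
- **(C2) Sharp exponents for one and two heads** (Theorem 2). The optimal width for one head is $\Theta(Hd)$. For two heads, algebraic scores and fixed $d$, it is $\Theta(H^{1/3})$.
- **(C3) Exact memory is finite** (Theorem 3). A layer of width $p$ with $J$ heads can search exactly only up to depth $2^{O(p^5J^2)}$, whatever its norms and feedforward networks.
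- **(C4) A chain bound for exponential sums** (Theorem 4). We bound the length of triangular vanishing patterns of real exponential sums, with no nondegeneracy assumption.

**Related work.** The closest result is Theorem 2 of Anonymous (2027), from which we take the search rule, the architecture and the idea of subtracting heads. For discrete graphs, Dutta et al. (2026) and Ma & Sojoudi (2026) implement depth-first search with width linear in the number of vertices. The latter use linear attention in which completed excursions cancel; Lemma A.1 applies that idea to continuous states. Addressing a stack by depth appears in Yao et al. (2021). Li et al. (2026) simulate random-access memory at polylogarithmic width, for discrete words. Our interpolation over a few score values, and our counting of polynomials, follow the method for few-distance sets (Delsarte et al., 1977).

Existing one-layer lower bounds typically charge for precision (Sanford et al., 2024; Ma & Sojoudi, 2026), charge for the output network (Kozachinskiy, 2024), or omit that network (Rajaraman et al., 2026). Bhojanapalli et al. (2020) give a rank obstruction for a single head, related to Theorem 2(a). Theorem 3 covers any number of heads and charges for neither precision nor feedforward size.

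That descending chains of zero sets of exponential polynomials terminate goes back to Tougeron (1991). The effective stratifications of Gabrielov & Vorobjov (1995) have doubly exponential complexity. We avoid stratifying by combining the chamber counting of Basu & Vorobjov (2007) with the mod 2 cycles of Sullivan (1971).

## 2 SETTING

### 2.1 Search representation

**Setting 1 (Instances and traces).** Fix $C\ge2$, $H\ge2$, $d\ge1$ and a reward gap $\Delta\in(0,1]$. An *instance* is a rooted tree of depth at most $H$. Every node has slots $1,\dots,C$, each empty or holding a child. Node $u$ has a thought $z_u\in[-1,1]^d$ and a reward $r_u\in[-1,1]$, and sibling rewards differ by at least $\Delta$. Its *state* is $s_u=(z_u,r_u,1)$. An empty slot has state $0$.

Every token belongs to a node $u$ and holds its own type, the depth of $u$, and $s_u$. There are three types.

- An *entry token* also holds the slot through which $u$ was entered, or $0$ for the root.
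- *Record $b$* also holds $b$ and the state in slot $b$ of $u$.
- A *return token* signals that the search has come back to $u$.

The trace begins with the root's entry token. After every entry token, the environment appends records $1,\dots,C$. Record $C$ and return tokens are *anchors*. An anchor also holds the number $c$ of children of $u$ not yet entered.

**The search rule.** At an anchor with $c>0$, the next token is the entry token of the unentered child of largest reward. If $c=0$, it is a return token of the parent, or the terminal token $0$ when $u$ is the root. Stopping at a goal or a budget only truncates the trace.

These are the selections, records and returns of Anonymous (2027), with different bookkeeping. Depths and slots replace pointers and masks, entry tokens retain their rewards, and node embeddings count as part of the thought. Our lower bounds use only that the thought of an unentered child occurs in a single token, so they also hold for the original interface.

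### 2.2 Transformer class

Tokens are vectors $o_t\in\mathbb R^p$, with one block per field and zero padding. Types, slots and counts are one-hot. Depth $\ell$ is stored as a vector $\kappa(\ell)$, where the code $\kappa$ is part of the design. On a prefix of $n$ tokens, the Transformer computes

$$x_t=\varphi(o_t+\pi_t),\qquad y=x_n+\sum_{h}V_h\,\frac{\sum_{t\le n}e^{x_t^\top B_hx_n}\,x_t}{\sum_{t\le n}e^{x_t^\top B_hx_n}},\qquad\text{output }\psi(y).$$

The sum is over $J$ heads, the $\pi_t$ are arbitrary positional embeddings, and $\varphi,\psi:\mathbb R^p\to\mathbb R^p$ are ReLU feedforward networks (FFNs) of any finite size. We call $p$ the *width*. Arithmetic is exact.

An *exact executor* outputs the search rule's next token at every anchor of every instance. It is *algebraic* if $\kappa$, $\pi$, $\varphi$ and the $B_h$ have algebraic entries, for example rational ones; $V_h$ and $\psi$ remain unrestricted. Constants in upper bounds may depend on $C$. Constants in lower bounds are absolute.

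## 3 EXISTENCE OF NARROW EXACT EXECUTORS

We begin with executors whose width does not depend on how long the search runs.

**Theorem 1 (Heads replace width).** *Under Setting 1, there are exact executors with $J$ heads and the following widths.*

*(a) For $J\ge2$: $\ p=O\big(J(d+H^{1/(J-1)})\big)$.*

*(b) For $J\ge1$: $\ p=O\big(J^2dH^{1/(2J-1)}\big)$.*

*They use no positional embeddings, and their scores lie in $[0,2J^2]$. To handle prefixes of at most $T$ tokens, FFNs of hidden width $O(p)$ and depth $O(J^2+\log T)$ suffice; all traces are covered with $\log T=O(H)$. Algebraic executors attain the same widths with a larger output FFN.*

Part (a) gives width $O(d+H)$ at $J=2$ and width $O(d\log H)$ at $J=\lceil\log_2H\rceil+1$.

The construction never addresses an individual token. With suitable signs, the tokens of each finished subtree cancel, so it is enough to sum all tokens at a given depth. We write depths with $D$ digits and score a token by its number of matching digits. This score takes only $D+1$ values, so heads at $D+1$ temperatures can interpolate the indicator of a full match. In part (b), each head also returns its derivative with respect to inverse temperature and does the work of two.

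We next ask whether these exponents can be improved.

## 4 SHARP BOUNDS FOR ONE AND TWO HEADS

The hard instance is a path with one extra leaf at every level. Its complete search makes only $2H$ selections, so the lower bounds already apply within the budget $5H$ used by Anonymous (2027).

**Theorem 2 (Lower bounds for few heads).** *Under Setting 1:*

*(a) Every exact executor with one head has $p\ge Hd$.*

*(b) Every algebraic exact executor with two heads has $\binom{2p+3}{3}\ge H$.*

Theorem 1(b) matches part (a), and matches part (b) for fixed $d$. A second head thus raises the searchable depth from linear to cubic in the width.

The regime $d=\Theta(H)$ of Anonymous (2027) is settled for every number of heads. Since $p\ge d$ always holds, the optimal width is $\Theta(H^2)$ with one head and $\Theta(H)$ with two or more, even for exponentially long searches.

The proof of part (b) uses the Lindemann–Weierstrass theorem to turn exactness at one temperature into an identity in the temperature. General real parameters might allow isolated coincidences that no such identity explains. We next bound what these coincidences can achieve.

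## 5 GROWTH IS NECESSARY

**Theorem 3 (No fixed size suffices).** *Under Setting 1:*

*(a) Every exact executor satisfies $p^5J^2=\Omega(\log H)$.*

*(b) If states are restricted to a fixed finite set, one head and width $O(d)$ suffice for every $H$.*

For fixed $d$, the least value of $p+J$ therefore lies between $\Omega((\log H)^{1/7})$ and $O(\log H)$. Part (b) shows that this growth comes from the continuity of the states, and not from the control of the search.

Each exact read yields an exponential sum that vanishes on the older pending candidates but not on the one being read. Part (a) then follows from a statement that does not involve Transformers. Call $f:\mathbb R^n\to\mathbb R$ a *$J$-term sum* if

$$f(x)=\sum_{h=1}^J L_h(x)\,e^{\langle q_h,x\rangle}$$

with real affine functions $L_h$ and real vectors $q_h$.

**Theorem 4 (Chains of exponential sums).** *Let $f_1,\dots,f_N$ be $J$-term sums on $\mathbb R^n$, each with its own frequencies. Suppose there are points $x_1,\dots,x_N$ with $f_i(x_j)=0$ for $j<i$ and $f_i(x_i)\ne0$. Then $\log N=O(n^5J^2)$.*

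A dimension count cannot prove this, because $J$-term sums span an infinite-dimensional space. Analyticity is not enough either: $f_i(x)=\sin(2^{i-1}\pi x)$ and $x_j=2^{-j}$ form an infinite pattern of this kind.

## 6 CONCLUSION AND LIMITATIONS

**Conclusion.** Exact search over continuous thoughts does not require width that grows with the trace (Theorem 1). It does require a layer that grows with the depth of the tree (Theorem 3). For fixed $d$, the growth is linear with one head, a cube root with two heads and algebraic scores, and polylogarithmic when heads may be added.

**Limitations.** We do not prove that the exponent $1/(2J-1)$ is optimal for $J\ge3$, or for two heads with arbitrary real scores. The exponent of $\log H$ is determined only within $[1/7,1]$. Our output FFN is deeper than the constant-depth FFN of Anonymous (2027). All results concern one attention layer in real arithmetic, and we make no claim about learning or numerical stability.

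## REFERENCES

Anonymous. Learning to execute tree search over continuous thoughts. Submitted to *ICLR*, 2027.

A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

S. Basu and N. Vorobjov. On the number of homotopy types of fibres of a definable map. *J. London Math. Soc.*, 76, 2007.

S. Bhojanapalli, C. Yun, A. S. Rawat, S. J. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. In *ICML*, 2020.

P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 6, 1977.

D. Dutta, A. Chakrabarty, and S. Das. Chain-of-thought shows the path to a tree: Realizing branching complexity. arXiv:2608.11716, 2026.

A. Gabrielov and N. Vorobjov. Complexity of stratifications of semi-Pfaffian sets. *Discrete Comput. Geom.*, 14, 1995.

A. Gabrielov, N. Vorobjov, and T. Zell. Betti numbers of semialgebraic and sub-Pfaffian sets. *J. London Math. Soc.*, 69, 2004.

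S. Hao, S. Sukhbaatar, D. Su, X. Li, Z. Hu, J. Weston, and Y. Tian. Training large language models to reason in a continuous latent space. In *COLM*, 2025.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

Y. Li, A. Svete, A. Sabharwal, and W. Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

S. Łojasiewicz. Triangulation of semi-analytic sets. *Ann. Scuola Norm. Sup. Pisa*, 18, 1964.

X. Ma and S. Sojoudi. Transformers provably learn graph search: Training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

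C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

D. Sullivan. Combinatorial invariants of analytic spaces. In *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics 192, 1971.

J.-C. Tougeron. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Ann. Inst. Fourier*, 41, 1991.

S. Yao, B. Peng, C. Papadimitriou, and K. Narasimhan. Self-attention networks can process bounded hierarchical languages. In *ACL*, 2021.

T. Zell. *Quantitative study of semi-Pfaffian sets*. PhD thesis, 2003. arXiv:math/0401079.

## GUIDE TO THE APPENDICES

Appendix A contains the constructions, proving Theorems 1 and 3(b). Appendix B extracts a matrix identity from any exact executor and deduces Theorems 2 and 3(a). Appendix C proves Theorem 4 and can be read independently.

## A CONSTRUCTION OF THE EXECUTORS

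We use standard exact ReLU operations, as in Lemma A.6 of Anonymous (2027). Write $\sigma$ for the ReLU.

- *Gating.* For a bit $\chi$ and $|v|\le K$, we have $\chi v=\sigma(v-K(1-\chi))-\sigma(-v-K(1-\chi))$.
- *Testing with a margin.* The ramp $(\sigma(v)-\sigma(v-\delta))/\delta$ equals $0$ for $v\le0$ and $1$ for $v\ge\delta$.

Conjunctions and disjunctions of bits are special cases of the ramp.

### A.1 Cancellation of finished subtrees

Give token $t$ a vector $w_t$ with blocks $R_1,\dots,R_C,E_1,\dots,E_C,A$, each in $\mathbb R^{d+2}$. The blocks are zero except as follows.

- Record $b$ puts the state in slot $b$ into $R_b$.
- An entry token with slot $b\ge1$ puts its state into $E_b$.
- Record $1$ of $u$ puts $s_u$ into $A$.
- An anchor of $u$ with $c=0$ puts $-s_u$ into $A$.

Record $1$ is not an anchor, since $C\ge2$. The root's entry token has $w_1=0$. For a prefix, write $R_b(j)$, $E_b(j)$ and $A(j)$ for the sums of these blocks over its tokens of depth $j$.

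**Lemma A.1 (Depth sums determine the next token).** *Let a prefix end at an anchor of a node with root path $u_0,\dots,u_\ell$.*

*(i) For $j\le\ell$, the vector $R_b(j)-E_b(j+1)$ is the state of the child in slot $b$ of $u_j$ if that child exists and is unentered. Otherwise it is zero.*

*(ii) For $j<\ell$, we have $A(j)=s_{u_j}$.*

*Proof.* Every entered node of depth $j$ has all its records in the prefix. Every entered node of depth $j+1$ has exactly one entry token, which cancels its record. What remains are the unentered children of entered nodes of depth $j$. All such nodes other than $u_j$ are finished and have no unentered children. This proves (i).

A node has at most one anchor with $c=0$, because the search leaves it permanently after that anchor. A finished node $u$ therefore contributes $s_u-s_u$ to $A(j)$. For $j<\ell$, the node $u_j$ has not yet had such an anchor and contributes $s_{u_j}$. This proves (ii). □

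### A.2 Removing softmax denominators

**Lemma A.2 (Exact division).** *Let $M\in\mathbb R^k$ satisfy $\|M/Z\|_\infty\le K$. If $Z$ ranges over a fixed finite set of positive reals, a ReLU network maps $(M/Z,1/Z)$ to $M$. If $Z$ ranges over the integers in $[1,2^L]$, depth $O(L)$ and hidden width $O(k)$ suffice.*

*Proof.* In the first case, ramps applied to $1/Z$ identify $Z$, and gates select the corresponding multiple of $M/Z$.

In the second case, maintain $(NM/Z,N/Z)$, starting from $N=0$. For $i=L,\dots,0$, add $2^i(M/Z,1/Z)$ if $(N+2^i)/Z\le1$. The tested quantity is either at most $1$ or at least $1+2^{-L}$, so one ramp and a gate perform the step exactly. The procedure builds the binary expansion of $Z$ and ends with $N=Z$. □

### A.3 Proof of Theorem 1

**Depth code.** Put $D=J-1$ for part (a) and $D=2J-1$ for part (b). Let $m=\lceil H^{1/D}\rceil$. Write an integer $\ell$ modulo $3m^D$ as $3\nu+\rho$, where $\rho\in\{0,1,2\}$ and $\nu$ has base-$m$ digits $\nu_1,\dots,\nu_D$. Define

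$$\kappa(\ell)=e_\rho\otimes(e_{\nu_1},\dots,e_{\nu_D})\in\{0,1\}^{3Dm}.$$

The residue and digit one-hots are linear functions of $\kappa(\ell)$, and each carry or borrow is a conjunction of their bits. Hence $\kappa(\ell\pm1)$ is computable in constant depth and hidden width $O(Dm)$.

**Keys and queries.** Token $t$, of depth $\ell_t$, has key $k_t=\kappa(\ell_t)$. The exception is the root's entry token, recognized by its slot $0$, which has key $k_1=0$. A token of depth $\ell$ has query

$$Q=\kappa(\ell-1)+\kappa(\ell)+\kappa(\ell+1).$$

The three summands have distinct residues, so $Q$ is a vector of bits. Put $a_t=\langle Q,k_t\rangle\in\{0,\dots,D\}$. For $t>1$, this counts the digits that $\ell_t$ shares with the member of $\{\ell-1,\ell,\ell+1\}$ of the same residue. Since $3m^D\ge H+2$, we have $a_t=D$ exactly when $t>1$ and $|\ell_t-\ell|\le1$.

Put $\bar w_t=e_{\ell_t\bmod3}\otimes w_t$. Then

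$$W=\sum_{t:\,a_t=D}\bar w_t$$

holds the sums of Lemma A.1 at depths $\ell-1$, $\ell$ and $\ell+1$ in three separate blocks.

**Heads.** Fix $\tau\in\{2,e\}$. Head $h\in\{0,\dots,J-1\}$ uses scores $ha_t\log\tau$ and values $(\bar w_t,\mathbf 1\{t=1\})$. It writes to its own block, which $\varphi$ sets to zero. Since $a_1=0$, it returns $(M_h/Z_h,1/Z_h)$, where

$$M_h=\sum_t\tau^{ha_t}\bar w_t,\qquad Z_h=\sum_t\tau^{ha_t}.$$

For part (b), the value also includes $\bar w_t\otimes k_t$, which $\varphi$ forms by gating. The output FFN contracts this part of the head's output with $Q$, again by gating. It obtains $M_h'/Z_h$, where

$$M_h'=\sum_ta_t\tau^{ha_t}\bar w_t.$$

For $\tau=2$, the denominator $Z_h$ is an integer at most $T2^{2J^2}$. For $\tau=e$, it lies in a finite set. Lemma A.2 recovers $M_h$ and $M'_h$ in both cases.

**Interpolation.** In part (a), the $J$ functions $\tau^{ha}$ form a basis of the functions on $\{0,\dots,D\}$. Indeed, a vector orthogonal to all of them lists the coefficients of a polynomial of degree at most $J-1$ with the $J$ roots $\tau^h$, so it is zero. In part (b), the $2J$ functions $\tau^{ha}$ and $a\tau^{ha}$ form a basis, because the polynomial has degree at most $2J-1$ and $J$ double roots.

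There are therefore constants with

$$\sum_h(\gamma_h+\gamma'_ha)\tau^{ha}=\mathbf 1\{a=D\}\qquad(0\le a\le D),$$

where $\gamma'_h=0$ in part (a). Thus $W=\sum_h(\gamma_hM_h+\gamma_h'M_h')$.

**Output.** The residual connection supplies the anchor's count $c$ and the codes of $\ell-1$, $\ell$ and $\ell+1$. The residue of $\ell$ identifies the three blocks of $W$.

If $c>0$, Lemma A.1(i) gives, for each slot, either $(z,r,1)$ for an unentered child or $0$. Rank the slots by the reward coordinate plus three times the last coordinate. The best slot exceeds every other by at least $\Delta$. Pairwise ramps identify it, and gates emit its entry token with depth code $\kappa(\ell+1)$.

If $c=0$ and $\ell>0$, emit the return token with state $A(\ell-1)$ and depth code $\kappa(\ell-1)$. Its count is the sum over $b$ of the last coordinate of $R_b(\ell-1)-E_b(\ell)$, which ramps convert to a one-hot. If $c=\ell=0$, emit $0$.

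**Resources.** The token, key and query use $O(d+Dm)$ coordinates. Each head uses $O(d)$ coordinates in part (a) and $O(dDm)$ in part (b). Since $m\le2H^{1/D}$, the stated widths follow. For $\tau=2$, all stages have hidden width $O(p)$, and all except division have constant depth. For $\tau=e$, the code, $\varphi$ and the score matrices are rational. □

### A.4 Proof of Theorem 3(b)

Use $\kappa(\ell)=e_{\ell\bmod3}\otimes(1,\ell,\ell^2)\in\mathbb R^9$, with keys and values defined as in Theorem 1(a). Choose the query so that token $t>1$ has score $-\beta(\ell_t-\ell')^2$, where $\ell'$ is the member of $\{\ell-1,\ell,\ell+1\}$ congruent to $\ell_t$ modulo $3$. The factor $\beta$ goes into the score matrix.

As $\beta\to\infty$, the head's output tends to $(W/Z,1/Z)$ for some positive integer $Z$. By Lemma A.1, this limit and the residual determine the next token. There are finitely many prefixes, so for large $\beta$, prefixes with different next tokens have different vectors $y$. A ReLU network can interpolate any function on a finite set. □

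## B LOWER BOUNDS FOR EXACT EXECUTORS

### B.1 From exact execution to a matrix identity

**Lemma B.1 (Frozen scores).** *An exact executor yields vectors $k_j,q_{ih}\in\mathbb R^p$ and matrices $X_j\in\mathbb R^{p\times d}$, $U_{ih}\in\mathbb R^{d\times p}$ such that*

$$\sum_{h=1}^Je^{\langle q_{ih},k_j\rangle}\,U_{ih}X_j=\mathbf 1\{i=j\}\,I_d\qquad(1\le j\le i\le H).\tag{B.1}$$

*If the executor is algebraic, then $k_j$, $q_{ih}$ and $X_j$ have algebraic entries.*

*Proof.* **Instance.** Take a path $u_0,\dots,u_H$ with zero thoughts and rewards $1$, in which $u_j$ occupies slot $1$ of $u_{j-1}$. Slot $2$ of $u_{j-1}$ holds a leaf with reward $-1$ and variable thought $\zeta_j$. All other slots are empty. The discrete fields of the trace do not depend on $\zeta=(\zeta_1,\dots,\zeta_H)$.

Let $\mathcal E_i$ be the prefix ending at the first return token of $u_{i-1}$. The next token has thought $\zeta_i$. The last token of $\mathcal E_i$ does not depend on $\zeta$. For $j\le i$, the variable $\zeta_j$ occurs in $\mathcal E_i$ only in record $2$ of $u_{j-1}$. Call the position of this record $t_j$.

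**Fixing the affine pieces.** A ReLU network is affine on each of finitely many closed sets, indexed by activation patterns. When finitely many closed sets cover a nonempty open set, one of them contains a nonempty open subset of it. Applying this repeatedly gives a nonempty open set $O$ of values of $\zeta$ on which the following hold.

- Every $x_t(\zeta)$ is affine.
- For each $i$, the output $\psi(y)$ on $\mathcal E_i$ is given by a single affine function of $y$.

Choose a rational point $\zeta^0\in O$ and write $x_{t_j}=k_j+X_j(\zeta_j-\zeta_j^0)$. Let $q_{ih}=B_hx_n$, where $n$ is the length of $\mathcal E_i$. These quantities are algebraic if the executor is.

Exactness gives a vector $c_i$ and a matrix $G_i$ such that, on $O$,

$$\zeta_i=c_i+\sum_hG_iV_h\,\frac{\sum_{t\le n}e^{\langle q_{ih},x_t(\zeta)\rangle}x_t(\zeta)}{Z_{ih}(\zeta)},\qquad Z_{ih}(\zeta)=\sum_{t\le n}e^{\langle q_{ih},x_t(\zeta)\rangle}.$$

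**Freezing.** Multiply by $\prod_hZ_{ih}(\zeta)$. Both sides now lie in the ring of finite sums $\sum_\lambda P_\lambda(\zeta)e^{\langle\lambda,\zeta-\zeta^0\rangle}$ with polynomial coefficients $P_\lambda$. Exponentials with distinct frequencies are linearly independent over the polynomials on any nonempty open set. Hence sending such a sum to $\sum_\lambda P_\lambda$ is a well-defined ring homomorphism.

This homomorphism replaces each exponentiated score by its value at $\zeta^0$. Apply it and divide by $\prod_hZ_{ih}(\zeta^0)>0$. With $U_{ih}=G_iV_h/Z_{ih}(\zeta^0)$, we obtain the affine identity

$$\zeta_i=c_i+\sum_h\sum_{t\le n}e^{\langle q_{ih},x_t(\zeta^0)\rangle}\,U_{ih}\,x_t(\zeta).$$

Comparing coefficients of $\zeta_j$ for $j\le i$ gives (B.1). □

Let $v_j$ be the first column of $X_j$, and let $\mu_{ih}$ be the first row of $U_{ih}$. Define

$$f_i(k,v)=\sum_{h=1}^J\langle\mu_{ih},v\rangle\,e^{\langle q_{ih},k\rangle}.$$

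Then (B.1) gives

$$f_i(k_j,v_j)=\mathbf 1\{i=j\}\qquad(j\le i).\tag{B.2}$$

### B.2 Proof of Theorem 2

**(a)** For one head, (B.1) says that $U_{i1}X_j$ is zero for $j<i$ and invertible for $j=i$. The $Hd\times Hd$ matrix with these blocks is therefore block triangular and invertible. It factors through $\mathbb R^p$, so $p\ge Hd$.

**(b)** Fix $i$. Put $S(k)=\langle q_{i1}-q_{i2},k\rangle$ and

$$g_j(s)=\big(e^{sS(k_j)}v_j,\ v_j\big)\in\mathbb R^{2p}.$$

Dividing (B.2) by $e^{\langle q_{i2},k_j\rangle}$ shows that $g_i(1)$ is not in the span of $g_1(1),\dots,g_{i-1}(1)$.

Every minor formed from the rows $g_j(s)$ is a finite sum $\sum_\alpha c_\alpha e^{s\alpha}$ with algebraic $c_\alpha$ and distinct algebraic $\alpha$. The Lindemann–Weierstrass theorem states that such numbers $e^\alpha$ are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). A minor therefore vanishes at $s=1$ if and only if it vanishes identically.

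Consequently, ranks over the fraction field of the real-analytic functions on $\mathbb R$ equal ranks at $s=1$. Over that field, some linear functional annihilates $g_1,\dots,g_{i-1}$ but not $g_i$. Clearing denominators gives analytic maps $\mu,\tilde\mu:\mathbb R\to\mathbb R^p$ with the following property. If $a(s)=\langle\mu(s),v\rangle$ and $b(s)=\langle\tilde\mu(s),v\rangle$, then

$$b(s)=e^{sS(k)}a(s)\quad\text{for all }s\tag{B.3}$$

holds at $(k,v)=(k_j,v_j)$ for $j<i$ and fails for $j=i$.

We claim that (B.3) is equivalent to the following three equations holding for all $s$:

$$a(s)a(-s)=b(s)b(-s),$$

$$a(s)b'(s)-a'(s)b(s)=S(k)\,a(s)b(s),$$

$$a(s)^2\,b(2s)=b(s)^2\,a(2s).$$

Substitution shows that (B.3) implies them. Conversely, assume all three. If one of $a,b$ vanishes identically, the first equation makes the other vanish too, and (B.3) holds. Otherwise, the second equation gives $b=\gamma e^{sS(k)}a$ on an interval, and hence everywhere, for a constant $\gamma\ne0$. The third gives $\gamma=\gamma^2$, so $\gamma=1$. This proves the claim.

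For fixed $s$, each equation is polynomial of degree at most three in $(k,v)\in\mathbb R^{2p}$. One of them fails at $(k_i,v_i)$ for some $s$. We obtain a polynomial $P_i$ of degree at most three that vanishes at $(k_j,v_j)$ for $j<i$ but not for $j=i$. This triangular pattern makes $P_1,\dots,P_H$ linearly independent, so $H\le\binom{2p+3}{3}$. □

### B.3 Proof of Theorem 3(a)

The $f_i$ in (B.2) are $J$-term sums on $\mathbb R^{2p}$. Theorem 4 gives $\log H=O(p^5J^2)$. □

**Remark B.2 (Shared scores).** Suppose that the $B_h$ are scalar multiples of one matrix and that the $X_j$ take at most $M$ values. Restrict attention to at least $H/M$ indices with a common $X_j$. Each $f_i$ becomes a nonzero combination of at most $J$ real exponentials of one linear form in $k$. Such a combination has at most $J-1$ zeros, so the last step of Appendix B.2 applies with degree $J-1$. This gives $H\le M\binom{p+J-1}{J-1}$. The executor of Theorem 1(a) has this form with $M=3$. For fixed $d$, both its exponent $1/(J-1)$ and its size $p+J=O(\log H)$ are thus optimal among such designs with bounded $M$.

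## C CHAINS OF ZERO SETS OF EXPONENTIAL SUMS

We show that a singly exponential fraction of the points can be kept while one more equation lowers the local dimension at every one of them. Write $\dim_y$ for local dimension at $y$, with value $-1$ if $y$ is not in the set.

### C.1 Topological inputs

We use Sard's theorem, Alexander duality and the following published results. Here $b_k$ denotes the $k$-th Betti number.

**(F1)** Finitely many closed semianalytic subsets of $\mathbb R^n$ are subcomplexes of a common locally finite triangulation of $\mathbb R^n$ (Łojasiewicz, 1964). A compact triangulable subset of $\mathbb R^n$ is a retract of a neighborhood (Hatcher, 2002, Theorem A.7).

**(F2)** The link of every point of a real-analytic set has even Euler characteristic (Sullivan, 1971).

**(F3)** Let a compact subset of $\mathbb R^\nu$ be defined by polynomial equations of degree at most $\delta$ in the coordinates and in $e$ exponentials of real linear forms. The sum of its Betti numbers is at most $2^{e(e-1)/2}\,O(\nu\delta)^{\nu+e}$ (Khovanskii, 1991; Zell, 2003, Theorem 2.3).

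**(F4)** Let $\Sigma$ be a coordinate projection of a compact semianalytic set $Y$. Let $Y_i$ be the set of $(i+1)$-tuples of points of $Y$ with a common projection. Then $b_k(\Sigma)\le\sum_{i=0}^kb_{k-i}(Y_i)$ (Gabrielov et al., 2004; Zell, 2003, Theorem 3.1).

The first lemma is Sullivan's cycle construction, in the form we need.

**Lemma C.1 (A cycle through a point).** *Let $\mathcal A\subseteq\mathcal Z$ be zero sets of analytic functions on $\mathbb R^n$. Let $y$ be interior to a closed ball $\mathbb B$, and suppose $\dim_y\mathcal A=\dim_y\mathcal Z=m\ge0$. Put $A=\mathcal A\cap\mathbb B$ and $X=\mathcal Z\cap\mathbb B$. Then inclusion induces a nonzero map*

$$H_m(A,A\cap\partial\mathbb B;\mathbb Z_2)\longrightarrow H_m(X,X\setminus\{y\};\mathbb Z_2).$$

*Proof.* Triangulate so that $\mathcal A$, $\mathcal Z$, $\mathbb B$, $\partial\mathbb B$ and $\{y\}$ are subcomplexes. Let $\omega$ be the sum of all $m$-simplices in the barycentric subdivision of $A$. We check that its boundary lies in $\partial\mathbb B$. For $m=0$ there is nothing to check.

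An $(m-1)$-simplex of the subdivision is a flag $\sigma_1<\dots<\sigma_m$ of simplices of $A$. Its coefficient in $\partial\omega$ is the number of ways to insert one more simplex into the flag. Suppose $\sigma_m\not\subseteq\partial\mathbb B$.

The number of insertions below $\sigma_1$, or between two consecutive terms, has the form $2^a-2$ with $a\ge1$ and is even. Insertions above $\sigma_m$ correspond to the simplices of the link $L$ of $\sigma_m$ in $\mathcal A$, since all cofaces of $\sigma_m$ lie in $\mathbb B$. Their number has the parity of $\chi(L)$. The link of an interior point of $\sigma_m$ is the join $\partial\sigma_m*L$. Its Euler characteristic also has the parity of $\chi(L)$, because $\chi(\partial\sigma_m)\in\{0,2\}$. By (F2), this parity is even.

Thus $\omega$ is a relative cycle. It contains an $m$-simplex with vertex $y$, and no $(m+1)$-simplex of $X$ contains $y$. Its local homology class at $y$ is therefore nonzero. □

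### C.2 Simultaneous drop of dimension

**Lemma C.2 (Few classes).** *There is $K=2^{O(n^4J^2)}$ with the following property. Let $\mathcal Z\subseteq\mathbb R^n$ be the common zero set of at most $n$ functions that are $J$-term sums. Let $P\subseteq\mathcal Z$ be finite. For each $x\in P$, let $f_x$ be analytic on $\mathbb R^n$ with $f_x(x)\ne0$. Then $P$ splits into at most $K$ classes such that, whenever $x$ and $y$ are in the same class,*

$$\dim_y\big(\mathcal Z\cap\{f_x=0\}\big)<\dim_y\mathcal Z.$$

*Proof.* Let $g$ be the sum of the squares of the defining functions, so that $\mathcal Z=\{g=0\}$. Choose $R$ with $\|x\|<R$ for all $x\in P$. Let $\mathbb B$ be the closed ball of radius $R+1$ about the origin, and put $X=\mathcal Z\cap\mathbb B$. By (F1), there is a retraction $\Pi$ of a neighborhood of $X$ onto $X$.

**Choice of scales.** We make three choices in order.

1. Choose $r_0\in(0,1)$ so that, for each $x\in P$, the function $f_x$ has no zero in the ball $B(x,r_0)$.
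2. Choose a regular value $\varepsilon>0$ of $g$ so small that $\Pi$ is defined on $X_\varepsilon=\{g\le\varepsilon\}\cap\mathbb B$ and moves its points by less than $r_0/2$. This is possible because the compact sets $X_\varepsilon$ decrease to $X$.
3. Choose $r\in(r_0/2,r_0)$ so that, for each $x\in P$, the sphere of radius $r$ about $x$ is nowhere tangent to the smooth hypersurface $\{g=\varepsilon\}$. Sard's theorem, applied to the distance from each $x$, provides such an $r$.

**The classes.** Let $Y$ consist of the points $(c,\eta,z,\lambda)\in\mathbb R^n\times\mathbb R\times\mathbb R^n\times\mathbb R$ that satisfy $\|c\|^2+\eta^2=R^2$ and at least one of the two systems

$$g(z)=\varepsilon,\quad c-z=\lambda\nabla g(z),\quad\|c-z\|^2=r^2;$$

$$\eta=0,\quad z=0,\quad\lambda=0.$$

The set $Y$ is compact, since $\nabla g\ne0$ on $\{g=\varepsilon\}$. Let $\Sigma$ be its projection to the coordinate $c$. It consists of the sphere $\|c\|=R$, together with those centers inside it whose radius-$r$ sphere is tangent to $\{g=\varepsilon\}$. By the third choice, $P\cap\Sigma=\varnothing$. Classify the points of $P$ by their connected component in $\mathbb R^n\setminus\Sigma$.

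**Counting the classes.** By Alexander duality and (F4), the number of components is at most

$$1+b_{n-1}(\Sigma)\le1+\sum_{i=0}^{n-1}b_{n-1-i}(Y_i).$$

The disjunction defining $Y$ is the vanishing of a product of two sums of squares. Hence each $Y_i$ is compact and is defined by equations of absolutely bounded degree in $O(n^2)$ variables and at most $n^2J$ exponentials. By (F3), the right-hand side is $2^{O(n^4J^2)}$. This bound does not depend on $P$, the $f_x$ or the chosen scales.

**Moving a ball.** Let $x$ and $y$ be in the same class. Join them by a smooth path $c(\theta)$, $0\le\theta\le1$, that avoids $\Sigma$. Then $\|c(\theta)\|<R$ throughout. We construct a smooth time-dependent vector field $\xi$, compactly supported in the interior of $\mathbb B$, such that

$$\langle\xi-c'(\theta),\,z-c(\theta)\rangle=0\quad\text{where }\|z-c(\theta)\|=r,$$

$$\langle\xi,\nabla g(z)\rangle=0\quad\text{where }g(z)=\varepsilon.$$

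Where both conditions apply, the vectors $z-c(\theta)$ and $\nabla g(z)$ are linearly independent, because $c(\theta)\notin\Sigma$. Smooth local solutions therefore exist near every point of the moving sphere. Away from the sphere, take $\xi=0$. The conditions are affine in $\xi$, so a partition of unity patches the local solutions together.

Let $\Phi_\theta$ be the flow of $\xi$. It fixes $\partial\mathbb B$ pointwise and preserves $\{g=\varepsilon\}$, so it maps $X_\varepsilon$ to itself. It carries the sphere about $x$ onto the sphere about $c(\theta)$, so $\Phi_1(B(x,r))=B(y,r)$.

**The dimension drops.** Put $A=X\cap\{f_x=0\}$. The maps $\Pi\circ\Phi_\theta$ form a homotopy of maps of pairs

$$(A,A\cap\partial\mathbb B)\longrightarrow(X,X\setminus\{y\}),$$

starting at the inclusion. The set $A$ avoids $B(x,r)$, so $\Phi_1(A)$ avoids $B(y,r)$. Since $\Pi$ moves points by less than $r_0/2<r$, the set $\Pi(\Phi_1(A))$ avoids $y$.

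The inclusion therefore induces the zero map on relative homology. By Lemma C.1, the two local dimensions at $y$ cannot be equal. □

### C.3 Proof of Theorem 4

The triangular pattern makes the points $x_j$ distinct. Start with $P_0=\{x_1,\dots,x_N\}$ and $\mathcal Z_0=\mathbb R^n$. We maintain three properties: $\mathcal Z_k$ is the common zero set of $k$ of the functions, $P_k\subseteq\mathcal Z_k$, and $\dim_y\mathcal Z_k\le n-k$ for all $y\in P_k$.

For $k\le n$ with $P_k$ nonempty, apply Lemma C.2 to $\mathcal Z_k$ and $P_k$, assigning $f_i$ to $x_i$. Take a largest class, and let $x_i$ be its point of greatest index. Let $P_{k+1}$ be the rest of that class, and put

$$\mathcal Z_{k+1}=\mathcal Z_k\cap\{f_i=0\}.$$

Every point of $P_{k+1}$ has index below $i$ and so lies in $\mathcal Z_{k+1}$. By the lemma, the local dimension drops at each of these points. The three properties persist, and

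$$|P_k|\le K\big(|P_{k+1}|+1\big).$$

A set has nonnegative local dimension at each of its points, so $P_k$ is empty for some $k\le n+1$. Hence

$$N\le K+K^2+\dots+K^{n+1}=2^{O(n^5J^2)}.\qquad\square$$
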